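# The accelerated adaptive gradient method of Malitsky and Mishchenko can diverge, even on quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

AdGD-accel is Nesterov's method with both the stepsize and the momentum computed from local Lipschitz estimates of the gradient. Malitsky and Mishchenko proposed it in 2020, and its convergence has remained an open question. We answer the question in the negative. With its default parameters, the method diverges geometrically on an explicit unregularized logistic regression problem in one variable, from every sufficiently large starting point. It also diverges on a smooth strongly convex function of one variable, from every nonoptimal starting point and every initial stepsize below $1/L$. Finally, for any safety factors in $(0,1)$ and any positive growth parameter, it diverges from suitable initial data on a strongly convex quadratic in two variables. The strongly convex examples have large condition numbers, which we do not estimate.

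**Key words.** Nesterov's acceleration, adaptive stepsize, local Lipschitz constant, divergence, logistic regression.

**AMS subject classifications.** 90C25, 65K05, 37N40.

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is convex and differentiable and has a minimizer. The classical stepsize for gradient descent requires a global Lipschitz constant $L$ of $\nabla f$. Malitsky and Mishchenko [1] showed that the observed ratio

$$L_k=\frac{\|\nabla f(x_k)-\nabla f(x_{k-1})\|}{\|x_k-x_{k-1}\|} \tag{2}$$

can be used instead. Their method AdGD needs no function values and converges whenever $\nabla f$ is locally Lipschitz. The NGD stepsize of Hoai, Vinh and Chung [2] is built on the same ratio.

It is natural to combine such stepsizes with Nesterov's method [3],

$$y_{k+1}=x_k-\lambda_k\nabla f(x_k),\qquad x_{k+1}=y_{k+1}+\beta_k(y_{k+1}-y_k). \tag{3}$$

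The method AdGD-accel [1] does this. It uses $L_k$ a second time to estimate the modulus of strong convexity, and inserts both estimates into Nesterov's formula for $\beta_k$. It was offered as a heuristic with strong experimental results.

Chung, Hoai and Chung [4] use AdGD-accel as a baseline on logistic regression and point out that it has no convergence proof. Their own analysis of (3) treats NGD stepsizes with constant momentum, under a condition involving $L$. Borodich and Kovalev [5] record the same gap. The provably accelerated adaptive methods in [5, 6, 7] change the iteration and estimate curvature with function values. The method of [8] estimates the modulus from gradient differences but assumes a bound on $L$. To our knowledge, the convergence of AdGD-accel was undecided even for quadratics.

**Contributions:** We show that AdGD-accel is not a convergent method.

(i) The failure can affect **every starting point** (Theorem 3.1). Take $f(x)=\frac12x^2+\frac{\kappa-1}{2}\min\{x,0\}^2$, any $x_0\ne0$ and any initial stepsize below $1/\kappa$.

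- With the default parameters, $|x_k|\to\infty$ geometrically for all $\kappa$ in an unbounded union of intervals.
- If the safety factor of the stepsize is reduced from $1/2$ to at most $1/5$, the iterates are unbounded for all sufficiently large $\kappa$.

(ii) The failure occurs on **strongly convex quadratics** in two variables (Theorem 4.1).

- This holds for all safety factors in $(0,1)$ and all positive growth parameters, for suitable large condition numbers and specially chosen initial data.
- The starting point can be arbitrarily close to the minimizer, so there is no general local convergence theorem either.

(iii) With the default parameters, the failure occurs on an **explicit logistic regression problem** without regularization, from every sufficiently large starting point (Theorem 5.1).

All three results have the same cause. When a large $L_k$ cuts the stepsize, the estimated modulus is still small, so $\beta_k$ jumps to almost $1$. After a cut by a factor $\kappa$, the stepsize needs of order $\log\kappa$ iterations to recover. Meanwhile the iterate coasts with the momentum it gained before the cut. For large $\kappa$, the distance lost in this way exceeds the progress made before the next cut.

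The closest negative results are the cycles of the heavy ball method [9, 10] and of the Barzilai–Borwein method [11]. These need nonquadratic functions, and the Barzilai–Borwein method converges on strongly convex quadratics [12]. Piecewise quadratic counterexamples in one variable go back to [9]. The need to match momentum to changes of the stepsize is familiar from backtracking methods [13]. Our proof for quadratics is a shooting argument in the spirit of Ważewski [14].

Section 2 states the algorithm and analyzes the recovery of the stepsize. Sections 3, 4 and 5 prove the three results.

## 2 Preliminaries

We allow general values for the constants of the method.

**Assumption 2.1.** *The safety factors $\eta,\zeta\in(0,1)$ and the growth parameter $\alpha>0$ are fixed.*

The method of [1] has the **default parameters** $\eta=\zeta=\alpha=\frac12$. Put

$$\varphi(\theta)=\sqrt{1+\alpha\theta},\qquad B(t)=\frac{1-\sqrt t}{1+\sqrt t}.$$

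---

**Algorithm 1** AdGD-accel

1. **Initialization.** Choose $x_0$ and $\lambda_0,\mu_0>0$. Set $\theta_0=\Theta_0=+\infty$ and $y_1=x_1=x_0-\lambda_0\nabla f(x_0)$.
2. **for** $k=1,2,\dots$ **do**
3. &emsp; Compute $L_k$ by (2).
4. &emsp; $\lambda_k=\min\{\varphi(\theta_{k-1})\lambda_{k-1},\ \eta/L_k\}$, &ensp; $\mu_k=\min\{\varphi(\Theta_{k-1})\mu_{k-1},\ \zeta L_k\}$.
5. &emsp; $\theta_k=\lambda_k/\lambda_{k-1}$, &ensp; $\Theta_k=\mu_k/\mu_{k-1}$, &ensp; $\beta_k=B(\lambda_k\mu_k)$.
6. &emsp; Compute $y_{k+1}$ and $x_{k+1}$ by (3).
7. **end for**

---

**Definition 2.1.** Step $k$ is **free** if $\lambda_k=\varphi(\theta_{k-1})\lambda_{k-1}$, and **capped** otherwise. The **momentum** at index $k$ is $x_k-y_k$.

Let $r>1$ be the fixed point of $\varphi$, and let $\Gamma=(2r-1)/(r-1)$.

In Sections 2–4, limits are taken as $\kappa\to\infty$, and $N$ is an integer with $r^N\asymp\kappa$. The letters $c,C$ denote positive constants independent of $\kappa$. All estimates are uniform over data that satisfy the stated bounds, so one large $\kappa$ serves for infinitely many repetitions of an argument. We often relabel an index as $0$. The subscript $0$ then no longer refers to the input of the algorithm.

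**Lemma 2.1.** *(i) If lines 4–5 are given any numbers $L_k\in[1,\kappa]$, then for $k\ge1$*

$$\frac\eta\kappa\le\lambda_k\le\frac\eta{L_k},\qquad \zeta\le\mu_k\le\zeta L_k,\qquad B(\eta\zeta)\le\beta_k<1,\qquad 1-\beta_k\le2\sqrt{\lambda_k\mu_k},$$

*and $\lambda_{k+1}\ge\min\{\lambda_k,\eta/L_{k+1}\}$.*

*(ii) Let $\varphi^i$ be the $i$-th iterate of $\varphi$, and put $\Pi_j(\theta)=\prod_{i=1}^j(\varphi^i(\theta)/r)$. Then $\Pi_j$ converges, uniformly on bounded subsets of $[0,\infty)$, to a positive continuous nondecreasing function $\Pi$. A free step multiplies $\lambda\Pi(\theta)$ by $r$.*

*Proof.* Part (i) follows by induction from $\varphi\ge1$. The derivative of $\log\varphi$ with respect to $\log\theta$ lies in $[0,\frac12]$. Hence $|\log(\varphi^i(\theta)/r)|$ is at least halved at each step $i\ge1$, which gives (ii). □

On the function $a^2/2$, a step of (3) acts on the position $a$ and the momentum $p$ by

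$$p_{j+1}=\beta_j(p_j-\lambda_ja_j),\qquad a_{j+1}=a_j-\lambda_ja_j+p_{j+1}. \tag{4}$$

Denote this linear map by $M(\lambda_j,\beta_j)$. The matrix $M(\lambda,\beta)$ has trace $(1-\lambda)(1+\beta)$ and determinant $(1-\lambda)\beta$. Since $4B(t)/(1+B(t))^2=1-t$, both $M(\eta,B(\eta\zeta))$ and $M(\eta,1)$ have nonreal eigenvalues. Along any nonzero orbit of either matrix, the position therefore takes both signs infinitely often.

**Lemma 2.2.** *Suppose (4) holds with $0<\beta_j\le1$ and $0\le\lambda_j\le\sigma r^{j-n}$ for $0\le j<n$, where $\sigma$ is bounded. Put $\pi_j=\beta_0\cdots\beta_{j-1}$. Then*

$$|p_n-\pi_np_0|+\Big|a_n-a_0-p_0\sum_{j=1}^n\pi_j\Big|\le C\sigma(|a_0|+n|p_0|).$$

*In particular, the product of the $n$ matrices has norm at most $C(n+1)$.*

*Proof.* Unrolling (4) gives

$$p_j=\pi_jp_0-\sum_{i<j}\frac{\pi_j}{\pi_i}\lambda_ia_i. \tag{5}$$

Hence, for $j\le n$,

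$$\Big|a_j-a_0-p_0\sum_{i=1}^j\pi_i\Big|\le\sigma\sum_{i<j}(1+n-i)r^{i-n}|a_i|.$$

The coefficients on the right sum to at most $C\sigma$. The discrete Gronwall inequality gives $|a_j|\le e^{C\sigma}(|a_0|+n|p_0|)$. Substituting this into the last two formulas proves the claim. □

The next lemma describes a descent from rest while the stepsize grows geometrically up to $\eta$. Put $\ell(s)=\min\{s,\eta\}$ and $M_s=M(\ell(s),B(\zeta\ell(s)))$.

**Lemma 2.3.** *The limit*

$$(A,P)(s)=\lim_{n\to\infty}M_{s/r}M_{s/r^2}\cdots M_{s/r^n}(1,0)$$

*exists for $s>0$, is continuous and never vanishes. It satisfies $(A,P)(rs)=M_s(A,P)(s)$ and $(A,P)(s)=(1,0)+O(s)$ as $s\to0$. The function $V(s)=A(rs)-A(s)$ is negative for small $s$. For each $s$, the sequence $A(r^ks)$ takes both signs infinitely often. In particular, $A$ and $V$ each have a smallest positive zero.*

*Proof.* By Lemma 2.2, consecutive approximants differ by $O(nr^{-n})$, uniformly for bounded $s$. The same lemma gives the expansion at $0$. The recurrence follows from the definition, and the limit is nonzero because each $M_s$ is invertible.

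For small $s$, all positions in the approximants are positive. So (5) gives $P\le0$, and $V(s)=P(rs)-\ell(s)A(s)<0$. Finally, $M_s=M(\eta,B(\eta\zeta))$ for $s\ge\eta$, which gives the sign changes. □

We now describe what follows a deep cut of the stepsize. A momentum $p_0$ turns into a displacement of about $Np_0$, and then the descent of Lemma 2.3 begins.

**Lemma 2.4.** *Relabel a positive index of a run as $0$, and suppose that $\kappa\lambda_0$ and $\theta_0$ are $O(1)$. Put*

$$\hat\lambda_j=\lambda_0r^j\Pi_j(\theta_0),\qquad s=\lambda_0r^N\Pi(\theta_0),\qquad E_j=1+\frac1N+\frac{\eta2^{-j}}{\hat\lambda_j}.$$

*Continue lines 4–5 with any numbers $L_j\in[1,\min\{\kappa,E_j\}]$, $j\ge1$, and let $(a_j,p_j)$ obey (4). Assume that $p_0=0$ or that $\mu_0,\Theta_0=O(1)$. Then $s\asymp1$, and there is a constant $K$ such that the following hold for large $\kappa$.*

*(i) We have $\min\{\hat\lambda_j,\eta/4\}\le\lambda_j\le\hat\lambda_j$. For each fixed integer $k$, $\lambda_{N+k}=\ell(r^ks)+o(1)$ and*

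$$(a_{N+k},p_{N+k})=(a_0+Np_0)(A,P)(r^ks)+o(|a_0|+N|p_0|).$$

*(ii) If $a_0,p_0\ge0$, then $a_j\ge\frac12(a_0+jp_0)$ for $0\le j\le N-K$.*

*(iii) If $p_0=1+o(1)$, $a_0=O(1)$ and $\operatorname{dist}(\log_r(\Gamma Ns),\mathbb Z)\ge\frac14$, then*

$$|a_{j+1}-a_j|\ge c_0:=\tfrac12(1-r^{-1/4})\qquad(0\le j\le N-K).$$

*Proof.* We have $\lambda_j\le\hat\lambda_j\asymp r^{j-N}$. While $\hat\lambda_j\le\eta/4$, we have $\hat\lambda_jE_j\le\eta$, so the steps are free. For $j\ge N-O(1)$ we have $E_j=1+o(1)$. Thus $\lambda_j=\eta-o(1)$ from the first capped step on. This proves the claims about $\lambda_j$. It also shows that the matrix used at index $N+k$ is $M_{r^ks}+o(1)$.

Suppose $\mu_0,\Theta_0=O(1)$. Then $\lambda_j\mu_j=O(1/\kappa)$ for each fixed $j$. For all $j\ge1$ we have $\lambda_j\mu_j\le\hat\lambda_jE_j\le2\hat\lambda_j+2^{-j}$. Splitting the following sum at a large fixed index gives

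$$1-\pi_j\le2\sum_{i<j}\sqrt{\lambda_i\mu_i}\le o(1)+Cr^{(j-N)/2}\qquad(j\le N). \tag{6}$$

Lemma 2.2 with $\sigma=Cr^{j-N}$ now yields, for $1\le j\le N$,

$$\begin{aligned}|a_j-a_0-jp_0|&\le(Cr^{j-N}+o(1))(|a_0|+j|p_0|)+Cr^{(j-N)/2}|p_0|,\\ |p_j|&\le|p_0|+Cr^{j-N}(|a_0|+j|p_0|).\end{aligned} \tag{7}$$

If $p_0=0$, then (7) holds without (6). Part (ii) follows by taking $K$ large.

For (i), use (7) at $j=N-J$ and apply the remaining $J+k$ matrices. By Lemmas 2.2 and 2.3, the error in (i) is at most $(CJr^{-J}+o(1))(|a_0|+N|p_0|)$. Since $J$ is arbitrary, (i) follows.

For (iii), formula (5) gives

$$a_{j+1}-a_j=\pi_{j+1}p_0-\lambda_ja_j-\sum_{i\le j}\frac{\pi_{j+1}}{\pi_i}\lambda_ia_i.$$

The terms $\lambda_ia_i$ with $i<N-\sqrt N$ have total size $o(1)$. For the others, $\lambda_ia_i$ equals $Nsr^{i-N}$ up to a relative error $o(1)+O(r^{-K/2})$. With (6), we get

$$a_{j+1}-a_j=1-u+\big(o(1)+O(r^{-K/2})\big)(1+u),\qquad u=\Gamma Nsr^{j-N}.$$

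By assumption $u\notin(r^{-1/4},r^{1/4})$, so (iii) holds for large $K$. □

## 3 Divergence from every starting point

In this section

$$f(x)=\tfrac12x^2+\tfrac{\kappa-1}2\min\{x,0\}^2,\qquad x\in\mathbb R. \tag{8}$$

This function is $1$-strongly convex, and $f'$ is $\kappa$-Lipschitz. If $x_k=x_{k-1}\ne0$, we give (2) its limiting value $f''(x_k)$. Multiplying $x_0$ by a positive number multiplies all iterates by that number. Write $p_k=x_k-y_k$.

**Definition 3.1.** An index $n$ is a **launch** if $p_n>0$, $0\le x_n\le Cp_n$, and $\kappa\lambda_n,\theta_n,\mu_n,\Theta_n\le C$. It is an **impact** if $x_{n-3},x_{n-2},x_{n-1}\ge0>x_n$. The **size** of the impact is $x_{n-1}-x_n$.

**Lemma 3.1.** *A launch at $n$ is followed by an impact at $n+N+O(1)$ of size at least $cNp_n$.*

*Proof.* Up to its first negative iterate, the run is given by (4) with $L_j=1$. By Lemma 2.4(ii), no iterate is negative during the first $N-K$ steps. The number $s$ lies in a compact subset of $(0,\infty)$. By Lemma 2.3 and compactness, $A(r^ks)\le-c$ for some bounded $k$.

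By Lemma 2.4(i), the first negative iterate therefore has an index $m=n+N+O(1)$, and $\|(x_m,p_m)\|\ge cNp_n$. Finally, $p_m=x_m-(1-\lambda_{m-1})x_{m-1}$, so $|x_m|$ and $|p_m|$ are at most the size of the impact. □

For the default parameters, put $H=\sqrt{3/8}\,\Pi(\sqrt{3/2})$.

**Lemma 3.2.** *Consider an impact of size $1$, relabelled as index $0$, and put $e=x_{-1}$.*

*(i) With the default parameters, if $c\le e\le\frac14+o(1)$, then index $4$ is a launch with $\kappa\lambda_4\Pi(\theta_4)=H$. The numbers $|x_0|,\dots,|x_4|$ and $p_4$ are bounded away from $0$.*

*(ii) If $\eta\le\frac15$, then there is a launch at a bounded index $j$ with $p_j\ge c$.*

*Proof.* We have $\mu_{-1}=\zeta$ and $\Theta_{-1}=1$. So $\mu_j$ and $\Theta_j$ are bounded for bounded $j$, and $\beta_j=1-o(1)$ whenever $\kappa\lambda_j$ is also bounded. Write $\lambda=\lambda_{-1}\le\eta$. Then $x_0=e-1$ and $y_0=(1-\lambda)e$.

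(i) Step $0$ is capped, with $L_0=e+\kappa(1-e)$, so $y_1=e-\frac12+o(1)$. Two consecutive negative iterates give $\kappa\lambda_j=\frac12$. Up to $o(1)$, we find in turn

$$x_1=(1+\lambda)e-1,\qquad x_2=\lambda e-\tfrac12,\qquad x_3=-\tfrac12(1-\lambda)e,\qquad x_4=\tfrac14-\tfrac e2 .$$

The first three are negative, and $x_4\ge\frac18-o(1)\ge|x_3|-o(1)$. Hence $L_4\le(\frac12+o(1))\kappa$. Since $\theta_3=1$, step $4$ is free, with $\theta_4=\sqrt{3/2}$ and $\kappa\lambda_4=\sqrt{3/8}$. Also $p_4=x_4-x_3/2>x_4$.

(ii) We have $p_0\le-1+\eta$ and $0<-\lambda_0f'(x_0)\le\lambda_0L_0\le\eta$. Since $\beta_0\ge B(\frac15)>\frac38$,

$$x_1\le\eta-\beta_0(1-2\eta)\le-\tfrac1{40}.$$

From index $1$ on, while the iterates are negative, $\kappa\lambda_j=\eta$ and the state is multiplied by $M(\eta,1)+o(1)$. This limit matrix has nonreal eigenvalues. So the first $j\ge2$ with $x_j\ge0$ is bounded, and $\|(x_j,p_j)\|\ge c$.

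Since $y_j=(1-\eta)x_{j-1}<0$, we have $0\le x_j<p_j$. Finally $\theta_{j-1}\le1$, so $\theta_j$ and $\kappa\lambda_j$ are at most $r$. □

**Theorem 3.1.** *Apply Algorithm 1 to (8) under Assumption 2.1.*

*(i) For the default parameters, there are an interval $I\subset(0,\infty)$ of positive length and an integer $N_0$ with the following property. If $\kappa\in r^NI$ for some $N\ge N_0$, then*

$$\liminf_{k\to\infty}|x_k|^{1/k}>1$$

*for every $x_0\ne0$, $\lambda_0\in(0,1/\kappa)$ and $\mu_0>0$.*

*(ii) If $\eta\le\frac15$, there is $\kappa_0$ such that $\limsup_{k\to\infty}|x_k|^{1/k}>1$ for every $\kappa\ge\kappa_0$ and all such inputs.*

*Proof.* The points $x_0,x_1,x_2$ have the same sign. Until the first change of side, the state is multiplied by $M(\eta,B(\eta\zeta))$, starting from $(x_1,0)$. So the first change occurs at an index $n\ge3$ independent of $\kappa$.

If $x_0>0$, then $n$ is an impact. If $x_0<0$, then $0\le x_n<p_n$ and $\kappa\lambda_n,\theta_n\le r$. It follows that $p_{n+1}\asymp p_n$, $x_{n+1}>0$, $\mu_{n+1}=\zeta$ and $\Theta_{n+1}\le1$. Hence $n+1$ is a launch.

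(ii) By Lemmas 3.1 and 3.2(ii), impacts recur every $N+O(1)$ steps. Their size grows each time by a factor at least $cN$, which exceeds $2$ for large $\kappa$.

(i) Let $s_\circ$ be the smallest zero of $A$. Then $P(s_\circ)=-(1-\ell(s_\circ/r))A(s_\circ/r)<0$, so $A(rs_\circ)<0$. Choose a compact interval $J\subset(0,s_\circ)$ of positive length on which $A(rs)\le-3A(s)$. Put $I=\{H/s:s\in J\}$, and let $\kappa\in r^NI$.

Call a launch at $n$ *tuned* if $\kappa\lambda_n\Pi(\theta_n)=Hr^i+o(1)$ with $i\in\{0,1\}$. By Lemma 2.4, the next impact then occurs at $n+N-i+1$. Its value of $e$ is

$$\frac{A(s)}{A(s)-A(rs)}+o(1),\qquad s=Hr^N/\kappa\in J.$$

Lemma 3.2(i) gives another tuned launch, with momentum at least $cNp_n$. All iterates in between have modulus at least $cp_n$. So it suffices to find one tuned launch.

Rescale so that $|x_1|=108$. Then $(x_1,x_2,x_3,x_4)=\pm(108,36,6,-2)$. If $x_0<0$, then $L_4=(\frac34+o(1))\kappa$. Step $4$ is free because $\sqrt{3/8}<\frac23$, and the launch at index $5$ is tuned with $i=1$.

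If $x_0>0$, then $\beta_k\to1$ for $4\le k\le11$, and direct substitution gives these limits as $\kappa\to\infty$:

| $k$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|
| $x_k$ | $-2$ | $1$ | $0$ | $-1$ | $-1$ | $-1/2$ | $0$ | $1/4$ |
| $y_k$ | $3$ | $2$ | $1$ | $0$ | $-1/2$ | $-1/2$ | $-1/4$ | $0$ |
| $L_k/\kappa$ | $1/4$ | $2/3$ | $0$ | $1$ | $1$ | $1$ | $1$ | $0$ |
| $\kappa\lambda_k$ | $2$ | $3/4$ | $3\sqrt{19}/16$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $\sqrt{3/8}$ |

The limits do not depend on the signs of $x_6$ and $x_{10}$. Index $11$ is a tuned launch with $i=0$. □

**Remark 3.1.** The heavy ball counterexamples in [9, 10] are bounded cycles reached from particular initial conditions. Here the iterates are unbounded for every $x_0\neq0$, however small.

## 4 Divergence on quadratic functions

In this section

$$f(a,z)=\tfrac12(a^2+\kappa z^2). \tag{9}$$

Write $x_k=(a_k,z_k)$, $y_k=(a_k-p_k,b_k)$, $v_k=a_k-a_{k-1}$ and $h_k=\kappa\lambda_k$. The pair $(a_k,p_k)$ obeys (4), while

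$$b_{k+1}=(1-h_k)z_k,\qquad z_{k+1}=(1+\beta_k)b_{k+1}-\beta_kb_k, \tag{10}$$

$$L_k^2=\frac{v_k^2+\kappa^2(z_k-z_{k-1})^2}{v_k^2+(z_k-z_{k-1})^2},\qquad L_k\le1+\frac{\kappa|z_k-z_{k-1}|}{|v_k|}. \tag{11}$$

A run can be rescaled by any nonzero factor.

The coordinate $z$ will trigger a cut with $h_k\approx1$. Then $\theta_k\approx0$, so also $h_{k+1}\approx1$. These two steps almost annihilate $z$, which lets $a$ coast. We tune the remainder of $z$ so that it triggers the next cut at the right moment.

### 4.1 Triggering a cut

**Lemma 4.1.** *Suppose (10) holds with $0<\beta_j\le1$, and $h_j>1$ for $1\le j<m$. Then the following hold for $1\le j<m$.*

*(i) If $b_jz_j\ge0$, then $b_{j+1}z_{j+1}\ge0$, $z_jz_{j+1}\le0$ and $|z_{j+1}|\ge|b_{j+1}|=(h_j-1)|z_j|$.*

*(ii) We have $|b_m|\le2^{-m}|b_0|+|z_m|$ and*

$$|z_j|\le\frac{2^{-j}|b_0|}{h_j-1}+|z_m|\prod_{i=j}^{m-1}(h_i-1)^{-1}.$$

*Proof.* Part (i) is immediate from (10). For (ii), define backwards

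$$\gamma_m=\frac{\beta_{m-1}}{1+\beta_{m-1}},\qquad\gamma_j=\frac{\beta_{j-1}}{1+\beta_{j-1}+\gamma_{j+1}/(h_j-1)} .$$

These numbers lie in $(0,\frac12]$. Put $\tilde b_j=b_0\gamma_1\cdots\gamma_j$ and $\tilde z_j=(1+\beta_{j-1})\tilde b_j-\beta_{j-1}\tilde b_{j-1}$. These sequences satisfy (10) for $1\le k<m$, with $\tilde z_m=0$ and $|\tilde z_j|=|\tilde b_{j+1}|/(h_j-1)$.

The differences satisfy $z_1-\tilde z_1=(1+\beta_0)(b_1-\tilde b_1)$, so (i) applies to them. Adding the two bounds proves (ii). □

A **family** is a set of runs whose inputs depend continuously on a parameter in a compact interval. We require $x_k\ne x_{k-1}$ up to the index considered, so that all quantities up to that index are continuous in the parameter.

**Definition 4.1.** Given constants $\epsilon,\delta,C_0$, a family is **primed** at index $n$ if $h_n$ equals $1-\delta$ and $1+\delta$ at the two endpoints, in either order, and each member satisfies, with $\rho=|p_n|>0$,

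$$|h_n-1|\le\delta,\qquad \kappa\theta_n,\ \mu_n,\ \Theta_n,\ |a_n|/\rho\le C_0,$$

$$\rho/C_0\le|z_n|\le\epsilon\rho,\qquad|z_{n-1}|\le\epsilon\rho,\qquad\tfrac13\le b_n/z_n\le1 .$$

For $T=(a,p,v,l)$ with $0<l\le\eta$, let

$$w(T)=B(\zeta l)(p-la)-la .$$

This is the displacement produced by $M(l,B(\zeta l))$. For a run, put

$$T_m=\big(a_m,\,p_m,\,v_m,\,\min\{\varphi(\theta_{m-1})\lambda_{m-1},\eta\}\big),\qquad g_m=\kappa|z_m|/|v_m| .$$

**Lemma 4.2.** *Fix $\epsilon>0$ and $T^*=(a,p,v,l)$ with $(a,p)\ne0$, $v\ne0$ and $w(T^*)=0$. For each $T$ close enough to $T^*$ with $w(T)\ne0$, there are a relatively open neighborhood $U$ of $T$ and constants $0<g_-<g_+$ and $C_0$ with the following property.*

*Suppose that, after rescaling, a family satisfies $T_m\in U$, $b_m=o(1)$ and $\kappa z_{m-1}=o(1)$ at an index $m\ge2$, and that $g_m$ has range $[g_-,g_+]$. Then, for $0<\delta\le(1-\eta)/2$ and large $\kappa$, it has a subfamily primed at $m+1$, with $|p_{m+1}|\ge1/C_0$ in the same scale.*

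*Proof.* At $T^*$ we have $a\ne0$, since otherwise $w=0$ forces $p=0$. Put $\omega=|w(T)|$, $g_-=\omega^2$ and $g_+=\omega^{1/2}$. Choose $U$ small, with $\omega/2\le|w|\le2\omega$ on $U$.

Write $g=g_m$. By (11), $L_m=\sqrt{1+g^2}+o(1)$. By Lemma 2.1, $\lambda_m$ and $\mu_m$ differ by $O(g^2)+o(1)$ from their values for $L_m=1$. Hence, with constants depending only on $T^*$ and the parameters,

$$v_{m+1}=w(T_m)+O(g^2)+o(1),\qquad p_{m+1}=\lambda_ma_m+v_{m+1},$$

$$|b_{m+1}|=\lambda_mg|v_m|+o(1),\qquad z_{m+1}=(1+\beta_m)b_{m+1}+o(1).$$

For small fixed $\omega$, we get $|p_{m+1}|\asymp1$ and $|z_{m+1}|\asymp g$, while $z_m=o(1)$. So $L_{m+1}\asymp\kappa$, step $m+1$ is capped, and

$$h_{m+1}=\eta\sqrt{1+(v_{m+1}/z_{m+1})^2}+o(1).$$

The ratio $|v_{m+1}/z_{m+1}|$ has order $1/\omega$ at $g=g_-$, and is $O(\omega^{1/2})$ at $g=g_+$. So $h_{m+1}$ takes values above $2$ and below $(1+\eta)/2$.

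Choose a subinterval on which $h_{m+1}$ passes between $1+\delta$ and $1-\delta$ without leaving this range. The other conditions of Definition 4.1 follow from the displayed formulas and from $\mu_m,\Theta_m\le L_m\le2$. □

### 4.2 Repeating the cut

Let $s_*$ be the smallest zero of $V$, and put $T(s)=(A(s),P(s),V(s/r),\ell(s))$. Then $w(T(s))=V(s)$, so Lemma 4.2 applies with $T^*=T(s_*)$. We choose constants in the following order.

1. The number $\epsilon\le\eta/8$ depends only on $\eta,\zeta,\alpha$. It is specified in the next proof.
2. Choose $s_0<s_*$ so close to $s_*$ that Lemma 4.2 applies to $T(s_0)$. This gives $U$, $g_\pm$ and $C_0$. We may enlarge $C_0$ by any fixed amount.
3. Choose $\delta\le\min\{\frac1{12},\frac{1-\eta}2\}$ with $(1-\delta)\sqrt{1+\alpha}>(1+\alpha)^{1/4}$. Take it so small that $|s/s_0-1|\le2\delta$ implies $s<s_*$, $T(s)\in U$ and $|\log_r(s/s_0)|\le\frac1{12}$.
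4. Take $N$ large with $\operatorname{dist}(\log_r(\Gamma Ns_0),\mathbb Z)\ge\frac13$, and put $\kappa=\Pi(1)r^N/s_0$.

There are infinitely many such $N$, because $\log_rN$ tends to infinity with increments tending to zero.

**Lemma 4.3.** *A family primed at $n$ contains two disjoint subfamilies primed at $n+N+2$. On them, $|p_{n+N+2}|\ge cN|p_n|$, and $\|x_k-x_{k-1}\|\ge c|p_n|$ for $n<k\le n+N+2$.*

*Proof.* Relabel $n$ as $-1$, and rescale so that $p_{-1}=1$.

*Step 1: a second stepsize close to $1/\kappa$.* We have $\beta_{-1}=1-o(1)$, so $p_0$ and $v_0$ are $1+o(1)$. By (10),

$$b_0=(1-h_{-1})z_{-1},\qquad \frac{z_0}{z_{-1}}=2(1-h_{-1})-\frac{b_{-1}}{z_{-1}}+o(1)\in[-2,-\tfrac17]. \tag{12}$$

Then (11) gives $L_0\le4\epsilon\kappa\le\eta\kappa/2$, so step $0$ is free. Hence $\theta_0=1+o(1)$ and $h_0=h_{-1}+o(1)$. The number $s$ of Lemma 2.4 equals $s_0(h_{-1}+o(1))$.

*Step 2: an auxiliary run.* For $1\le j<N$, replace $L_j$ by $\min\{L_j,E_j\}$ in line 4. Lemma 2.4 applies to this run, whatever the coordinate $z$ does.

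Part (iii) of that lemma bounds $|v_j|$ from below except at the last $K$ indices. At those indices, part (i) gives $|v_j|\asymp N$, because $V<0$ on $(0,s_*)$. Thus

$$|v_j|\ge c_0\quad(1\le j\le N),\qquad|v_N|\asymp N .$$

By induction on $j$, the auxiliary run is well defined and continuous in the parameter. After rescaling it by $1/N$, we have $T_N=T(s)+o(1)\in U$.

For $1\le j<N$, Lemma 2.4(i) also gives $h_j\ge(1+\alpha)^{1/4}$ and

$$h_j-1\ge c_1\kappa\hat\lambda_j,$$

where $c_1$ depends only on $\eta,\zeta,\alpha$. Since $\kappa\hat\lambda_j\asymp r^j$, each product $\prod_{i=j}^{N-1}(h_i-1)$ is at least $c\kappa$.

*Step 3: shooting.* At the two endpoints, $1-h_{-1}=\pm\delta$ and $b_1=(\pm\delta+o(1))z_0$. By (12), $b_0b_1<0$ there. So $z_1$ has the sign of $b_1$, and $|z_1|\ge c$.

The sign of $z_0$ is constant on the family. By Lemma 4.1(i), $z_N$ therefore has opposite signs at the two endpoints, and modulus at least $c\kappa$. Hence there are two disjoint subintervals, one for each sign of $z_N$, on which $g_N$ has range $[g_-,g_+]$.

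*Step 4: the auxiliary run is the true run.* On these subintervals $z_N=O(N/\kappa)$. Lemma 4.1(ii), together with $|b_0|\le\epsilon$ and $|z_0|\le2\epsilon$, gives

$$\kappa|z_j-z_{j-1}|\le C_1\epsilon\,2^{-j}/\hat\lambda_j+O(N/\kappa)\qquad(1\le j<N).$$

Here $C_1$ depends only on $\eta,\zeta,\alpha$. We fix $\epsilon\le c_0\eta/C_1$. Then (11) gives $L_j\le E_j$, so the replacement in Step 2 never acts.

Lemma 4.1(ii) also gives $b_N=o(1)$ and $\kappa z_{N-1}=o(1)$. Apply Lemma 4.2 at index $N$, after rescaling by $1/N$. It yields subfamilies primed at $N+1$, with $|p_{N+1}|\ge cN$ and $|z_{N+1}-z_N|\ge cN$. □

**Lemma 4.4.** *For every $\mu_0>0$ there is a primed family with $\lambda_0\in(0,1/\kappa)$. For the default parameters, $\lambda_0$ can be any prescribed number in $(0,\frac1{2\kappa}]$, and different members start on different lines through the origin.*

*Proof.* *General parameters.* By Lemma 2.1(ii), there are $\bar h\ge2$ and an integer $i$ with $\bar h\Pi(\bar h)=\Pi(1)r^i$. On a quadratic, $L_1$ does not depend on $\lambda_0$. Choose $x_0=(1,z_0)$ with $L_1=\eta\kappa/\bar h$; by (11), $|z_0|\asymp1/\kappa$.

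Let $\lambda_0=(1-t)/\kappa$ with $t\in[0,1/N]$. Then

$$h_1=\bar h,\qquad\theta_1=\bar h+o(1),\qquad p_1=0,\qquad z_1=b_1=tz_0 .$$

Put $m=N+1-i$, and replace $L_k$ by $\min\{L_k,1+1/N\}$ for $2\le k<m$. Lemma 2.4, started at index $1$, gives $T_m=T(s_0)+o(1)$. By its part (ii) and by (5), $|v_k|\ge\lambda_{k-1}a_{k-1}\ge c/\kappa$ except at boundedly many final indices. At those, $|v_k|\ge c$ by part (i).

We have $h_k\ge2$ throughout, and $h_{m-2},h_{m-1}\asymp\kappa$. By Lemma 4.1(i), $g_m$ is large at $t=1/N$, while $g_m=0$ at $t=0$. Take a subinterval on which $g_m$ has range $[g_-,g_+]$. There the same lemma gives

$$b_m,z_m=O(\kappa^{-1}),\qquad z_{m-1}=O(\kappa^{-2}),\qquad z_k=O(\kappa^{-3})\quad(1\le k\le m-2).$$

By (11), $L_k=1+O(1/\kappa)$ for $2\le k<m$. So the replacement never acts, and Lemma 4.2 applies.

*Default parameters.* Consider the orbit of $(a_1,p_1)=(1,0)$ under $M(\frac12,\frac13)$. The numbers $W_k=-6^kv_k/12$ satisfy

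$$W_2=2,\qquad W_3=5,\qquad W_{k+1}=4W_k-6W_{k-1}.$$

They are all congruent to $2$ modulo $3$, so $v_k\ne0$ for all $k\ge2$.

The eigenvalues are $(2\pm\mathrm i\sqrt2)/6$. Their argument $\psi$ is an irrational multiple of $\pi$, since $2\cos2\psi=\frac23$ is not an algebraic integer. So the directions of $(a_k,p_k)$ are dense. For some fixed $m\ge3$, the rescaled $T_m$ is therefore as close as we wish to $T^*=(1,2,3,\frac12)$, where $w=0$. Also $w(T_m)\ne0$, because $v_{m+1}\neq0$. Take the neighborhood and the constants of Lemma 4.2 for this point.

Now choose $x_0$ so that $x_1=(1,t)$ with $t\in[0,1]$. Replace $L_k$ by $\min\{L_k,1+1/N\}$ for $k<m$. The first coordinate follows the orbit above up to $o(1)$.

As before, there is a subinterval on which $g_m$ has the required range. On it, Lemma 4.1(i) gives $b_m=O(1/\kappa)$ and $z_k=O(\kappa^{k-m-1})$ for $1\le k\le m$. Since $\kappa\lambda_0\le\frac12$, we have $L_1\le1+2\kappa^2t$. With (11), it follows that $L_k=1+O(1/\kappa)$ for all $k<m$. Again the replacement never acts, and Lemma 4.2 applies. □

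**Theorem 4.1.** *Under Assumption 2.1, there are arbitrarily large $\kappa$ with the following property. For every $\mu_0>0$ there are $\lambda_0\in(0,1/\kappa)$ and $x_0\in\mathbb R^2$ such that Algorithm 1 is well defined on (9) and*

$$\liminf_{k\to\infty}\|x_{k+1}-x_k\|^{1/k}>1 .$$

*The same holds for every nonzero multiple of $x_0$. For the default parameters, any $\lambda_0\in(0,\frac1{2\kappa}]$ may be prescribed, and there are uncountably many such lines of starting points.*

*Proof.* Begin with Lemma 4.4 and apply Lemma 4.3 repeatedly. Each infinite sequence of choices between the two subfamilies gives nested compact intervals, which have a common point. Different sequences give different points. For the corresponding run, Lemma 4.3 gives $\|x_{k+1}-x_k\|\ge c'2^{k/(N+2)}$ for some $c'>0$, provided $cN\ge2$. Rescaling $x_0$ does not change the numbers $L_k$. □

**Remark 4.1.** (i) We do not claim that the divergent starting points have positive measure. By continuity, however, for each $R$ there is an open set of starting points with $\sup_kf(x_k)>Rf(x_0)$. So no bound $f(x_k)\le C(\kappa)f(x_0)$ holds for almost every start.

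(ii) Knowing the modulus of strong convexity does not help. The proof is unchanged if the update of $\mu_k$ is replaced by $\mu_k\equiv\zeta$. After adding a third coordinate with curvature $\zeta$, started at $0$, this value is the exact modulus.

## 5 Divergence on logistic regression

The previous examples are asymptotic in $\kappa$. We now give an explicit one. Let $G=10^5$ and

$$f(x)=\log(1+e^x)+G\log(1+e^{-x}),\qquad x\in\mathbb R. \tag{13}$$

This is the logistic loss of an intercept for $G$ positive labels and one negative label. It is strictly convex, has a Lipschitz gradient, and is minimized at $\log G$.

We use the default parameters, so $r=(1+\sqrt{17})/4$. The proof needs the following rounded values, which follow directly from the definitions:

$$\Gamma\approx5.5616,\qquad\Gamma_2:=\sum_{j\ge0}(j+2)r^{-j}=13+3\sqrt{17}\approx25.3693,$$

$$r^{48}\approx144118,\qquad r^{51}\approx302788,\qquad\Pi_{51}(\sqrt{3/2})\approx0.9894 .$$

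We also use that $0.88<\Pi_{48}<0.89$ on $[0.69,0.70]$.

**Theorem 5.1.** *Apply Algorithm 1 with the default parameters to (13). For any $\lambda_0,\mu_0>0$ and every sufficiently large $x_0$,*

$$\liminf_{k\to\infty}|x_k|^{1/k}\ge2^{1/51}.$$

*Proof.* We first study a model in which $\beta_k=1$ and the derivative is $1$ for $x>0$ and $-G$ for $x<0$. A step with derivative $g$ is

$$p^+=p-\lambda g,\qquad x^+=x+p-2\lambda g .$$

Steps are free except after a change of sign, where the cap is $|x_k-x_{k-1}|/(2G+2)$. The model is invariant under a common positive rescaling of $x,p,\lambda$.

*Step 1: one cycle of the model.* Start from $x_0=X$, $p_0=1$ and $\theta_0\in[0.69,r]$. Let $m\ge49$ and $\tau=\lambda_{m-1}\in[2.25,2.5]$. Suppose for now that

$$x_0,\dots,x_{m-1}>0,\qquad x_m,x_{m+1}<0,\qquad x_{m+2}>0. \tag{14}$$

Then

$$x_m=X+m-\sum_{i<m}(m-i+1)\lambda_i,\qquad x_{m-1}-x_m=\tau-1+\sum_{i<m}\lambda_i .$$

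The proof of Lemma 2.1(ii) gives $1\le r^{m-1-i}\lambda_i/\tau\le1+2^{-i-2}$. Summing the series, and writing $\pm$ for an error bound, we get

$$\frac{x_m}\tau=\frac{X+m}\tau-\Gamma_2\pm0.002,\qquad q:=\frac{x_{m-1}-x_m}\tau=\Gamma-\frac1\tau\pm10^{-4}\in[5.11,5.17].$$

Also $p_m=(1-q)\tau$. Step $m$ is capped and step $m+1$ is free. Both $G\lambda_m$ and $G\lambda_{m+1}$ equal $q\tau/2$ up to a relative error $10^{-5}$. Hence, with errors at most $2\cdot10^{-4}\tau$,

$$x_{m+1}=x_m+\tau,\qquad x_{m+2}=x_m+(2+q/2)\tau,\qquad p_{m+2}=\tau. \tag{15}$$

Step $m+2$ is capped. Rescale by $p_{m+2}$, and let $X'$ and $\theta'$ be the new starting values. Then

$$X'=\frac{X+m-\frac12}\tau-20.589\pm0.005,\qquad\theta'=\frac12+\frac1q\pm0.001\in(0.69,0.70). \tag{16}$$

Let $\tau'$ be the stepsize after $48$ further free steps. Up to a relative error $10^{-3}$, it equals

$$\frac{(2+q)r^{48}}{4(G+1)}\,\Pi_{48}(\theta').$$

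Therefore $\tau'\in(2.25,2.31)$.

If the value (16) lies in $[0.5,2]$, then (15) gives the signs of $x_{m-1},\dots,x_{m+2}$ required in (14). The remaining signs follow because $x_0,\dots,x_m$ is a concave sequence. So (14) holds in that case.

*Step 2: an invariant set.* Take $m=49$ and

$$(X,\tau,\theta_0)\in Q:=[0.5,2]\times[2.25,2.31]\times[0.69,0.70].$$

Then (16) gives $0.61<X'<1.87$. So a cycle of $51$ steps maps $Q$ into its interior and multiplies the momentum by more than $2.2$. All iterates of the cycle have modulus at least $\frac12$.

*Step 3: comparison with the true run.* For $|x|\ge\rho/4$, both $f''(x)$ and the error in the model derivative are at most $(G+1)e^{-\rho/4}$. Consider a true cycle that starts with momentum $\rho$, rescaled data in $Q$, $\Theta_0\le r$ and $\mu_0=O(e^{-c\rho})$.

Its stepsizes are $O(\rho)$. When two consecutive iterates have the same sign, $L_k$ and $\mu_k$ are exponentially small in $\rho$. Each change of sign comes right after such a step, and $\mu_k\le r\mu_{k-1}$. So $\beta_k\to1$, and the rescaled cycle tends to the model cycle as $\rho\to\infty$, uniformly on $Q$.

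For large $\rho$, the true cycle therefore ends in $Q$ with momentum at least $2\rho$. The conditions on $\mu$ and $\Theta$ hold again, so the cycles repeat forever.

*Step 4: entering $Q$.* Return to the original indices and let $x_0\to\infty$. Then $L_1$ is exponentially small. Hence $x_1/\lambda_1\to0$ and $\Theta_1\to0$, while $\beta_1=\frac13$. In units of $\lambda_1$, the limiting values are

$$y_2=-1,\qquad x_2=-\tfrac43,\qquad\lambda_2=\frac2{3(G+1)},\qquad\beta_2=B\Big(\frac1{6(G+1)}\Big)\approx0.9974 .$$

So $x_3\approx-0.3342$, and from index $3$ on the limit follows the model. We get $x_4\approx1.3316$ and $p_4\approx0.9991$. Step $4$ is free, with $G\lambda_4\approx0.8165$ and $\theta_4\approx\sqrt{3/2}$, because the cap would allow $0.8329$.

Apply Step 1 from index $4$ with $m=52$. Here $X=1.333\pm0.001$ and $\tau=2.448\pm0.002$, so (16) gives $0.9<X'<1.1$. For large $x_0$, the run therefore enters the interior of $Q$ with arbitrarily large momentum. Step 3 completes the proof. □

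**Remark 5.1.** The experiments in [4] use logistic regression with a quadratic regularizer, whereas (13) has none. Theorem 3.1 shows that strong convexity alone does not prevent divergence.

## 6 Conclusions

AdGD-accel does not converge in general. With its default parameters, it can fail from every nonoptimal start on a smooth strongly convex function, and from every large start on an explicit logistic regression problem. No choice of constants allowed by Assumption 2.1 makes it convergent on all strongly convex quadratics. In each case the cause is momentum that outlives a cut of the stepsize. It remains open how small the condition number of a divergent example can be, and whether the method converges on quadratics from almost every starting point.
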